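# Tracking Large Social Graphs from Public Beliefs at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer of adaptive social learning sees the agents' public beliefs, but not their signals or likelihoods. We study how accurately this observer can follow a changing combination matrix. We propose an online algorithm driven by belief increments and bound its mean-square deviation at every stage, without a separation principle. For a fixed graph, the bound removes the $O(1/(\delta^3M^2))$ term from the steady-state theorem of Shumovskaia, Kayaalp, Cemri and Sayed. For $N$ agents with at most $d$ neighbors, whose weights move by at most $\eta$ per round in $\ell_1$, the error per agent is of order $\min\{d^{1/3}(\eta\log N)^{2/3},(\eta\log N)^{1/2},1\}$ on networks of bounded memory. No estimator improves this rate when $\min\{d,\eta^{-1/2}\}\le N^{1-\varepsilon}$. When self-weights are bounded below and the drift is slow, the rate holds up to logarithmic factors without any mixing condition.

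**Index Terms:** social learning, graph learning, inverse modeling, tracking, mirror descent, minimax rates.

## I. Introduction and Related Work

In social learning, agents on a graph choose among hypotheses by combining private evidence with the beliefs announced by their neighbors. The adaptive social learning (ASL) rule [2] discounts old evidence at a rate $\delta$. Its combination matrix $A_\star$ records how much each agent trusts the others. Recovering this matrix from public beliefs is the first step in finding out who drives the network's opinion.

Shumovskaia, Kayaalp, Cemri and Sayed [1], extending [3], treated this problem with unknown likelihoods. Their graph social learning (GSL) algorithm is a stochastic gradient recursion with step-size $\mu$ and a window of $M$ past beliefs. Their main theorem states that

$$\limsup_{i\to\infty}\mathbb E\|A_i-A_\star\|_{\rm F}^2\le O(\mu)+O\big(1/(\delta^3M^2)\big).\tag{1}$$

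It assumes a separation principle, which declares the estimation error independent of recent beliefs. It does not quantify the effect of the network size $N$. It also concerns a fixed graph, and tracking is examined only by simulation.

We make three improvements.

1. **Steady state.** Theorem 1 gives $O(\mu)$ in place of (1), with no separation principle and no window. Neither the error nor the convergence rate deteriorates as $\delta\to0$. The cost per round is of the same order as for GSL.

2. **Optimal tracking.** Theorem 1 also covers drifting graphs. With at most $d$ neighbors per agent and drift $\eta$, the error per agent is of order
$$\Psi\triangleq\min\big\{d^{1/3}(\eta\log N)^{2/3},\ (\eta\log N)^{1/2},\ 1\big\}.\tag{2}$$
Dense graphs, $d=N$, are included. Theorem 2 gives a lower bound that matches up to constants in the high-dimensional regime, and up to $(\log N)^{2/3}$ otherwise.

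3. **No mixing.** If self-weights are bounded below, slow mixing costs only logarithmic factors (Theorem 3). A fixed graph is then learned to any fixed accuracy per agent in a number of rounds polylogarithmic in $N$ and $1/\delta$.

Log-belief ratios form a vector autoregression, so system identification results apply to them. Least squares [4] and reverse experience replay [5] have optimal rates for a fixed unstructured matrix, but need a sample size at least proportional to $N$. Sparse batch estimators need fewer samples, for both fixed [6] and time-varying [7] matrices. Their guarantees depend on stability constants, whereas the stability margin of ASL is only $\delta$. The online methods of [8] and [9] have tracking guarantees in Euclidean geometry, where the gradient noise grows with $N$.

The exponents in (2) have precedents in online prediction: see [10] for $2/3$ and [11] for $1/2$. Our fixed-graph rate for $d=N$ is the convex aggregation rate of [12]. To our knowledge, (2) has not previously been established for the parameter error in social learning, where the regressors are generated by the unknown matrix itself.

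We borrow several tools. The update has the form of the $p$-norm LMS filter [13]. Restarts for sparse recovery come from [14], [15], and [16] studies multistage mirror descent with dependent observations. Using increments as instruments is familiar from panel econometrics [17]. Our energy argument is in the spirit of positive-real analysis [18]. The main technical step is to combine these ideas so that the step-size is limited by the belief increments, which can be far smaller than the beliefs' spread.

Section II introduces the model, Section III develops the algorithm, and Section IV states the guarantees. The appendices contain the proofs.

## II. Social Learning Model

There are $N\ge2$ agents and hypotheses $\Theta=\{\theta_0,\dots,\theta_h\}$, one of which is true. At time $i$, agent $k$ observes $\zeta_{k,i}$ and evaluates its likelihoods $L_k(\zeta_{k,i}|\theta)$. Observations are i.i.d. over time and may be dependent across agents.

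The combination matrices $A_i^\star$ are deterministic and left-stochastic, with columns $a^\star_{k,i}$. Put $\rho=1-\delta$, where $0<\delta<1$. Merging the combination and adaptation steps of ASL gives the public beliefs

$$\psi_{k,i}(\theta)\ \propto\ L_k(\zeta_{k,i}|\theta)^{\delta}\prod_{\ell}\psi_{\ell,i-1}(\theta)^{\rho[A_i^\star]_{\ell k}}.$$

Define the $N\times h$ matrices

$$[X_i]_{kj}=\frac1\delta\log\frac{\psi_{k,i}(\theta_0)}{\psi_{k,i}(\theta_j)},\qquad[\mathcal L_i]_{kj}=\log\frac{L_k(\zeta_{k,i}|\theta_0)}{L_k(\zeta_{k,i}|\theta_j)}.$$

Thus $\delta X_i$ is the matrix $\Lambda_i$ of [1]. With $P_i=(A_i^\star)^{\mathsf T}$,

$$X_i=\rho P_iX_{i-1}+\mathcal L_i.\tag{3}$$

Write $\bar{\mathcal L}=\mathbb E\mathcal L_i$ and $W_i=\mathcal L_i-\bar{\mathcal L}$. The first two assumptions are those of [1].

**Assumption 1 (Bounded likelihoods).** All log-likelihood ratios lie in $[-b,b]$.

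**Assumption 2 (Positive-definite covariance).** $\mathbb EW_iW_i^{\mathsf T}\succeq\tau I$ for some $\tau>0$.

Set $\sigma=b\sqrt h$ and $\nu=\rho^2\tau$, so that $\nu\le\sigma^2$. Vector norms without a subscript are Euclidean. For a matrix $X$, let $\|X\|_{\rm r}$ be the largest norm of a row, and $\operatorname{diam}X$ the largest distance between two rows. If the entries of $v$ sum to zero, splitting $v$ into its positive and negative parts gives

$$\|X^{\mathsf T}v\|\le\tfrac12\|v\|_1\operatorname{diam}X.\tag{4}$$

The observer sees $X_i$ for $i\ge-2$. The network starts at a time $i_0\le-2$, from a state independent of later observations. Throughout, we require

$$\rho^{-2-i_0}\|X_{i_0}\|_{\rm r}\le\sigma\quad\text{almost surely}.\tag{5}$$

This holds for uniform initial beliefs. It also holds in the steady state considered in [1], by taking $i_0$ far enough in the past.

For a row-stochastic $P$, the Dobrushin coefficient $\operatorname{dob}(P)$ is half the largest $\ell_1$ distance between two rows. We say that the network has *memory at most $\beta$* if

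$$\sum_{t=0}^{i-i_0-1}\rho^t\operatorname{dob}(P_iP_{i-1}\cdots P_{i-t+1})\le\beta\quad\text{for all }i>i_0.\tag{6}$$

The empty product is $I$, so $\beta\ge1$. The choice $\beta=1/\delta$ is always valid. For a fixed primitive matrix, as in [1], one may take $\beta=\sum_{t\ge0}\operatorname{dob}(P^t)<\infty$, which does not depend on $\delta$.

**Assumption 3 (Slow drift).** For all $k$ and $i$, $\|a^\star_{k,i}-a^\star_{k,i-1}\|_1\le\eta$, where $\eta\le1/\beta^2$.

Every fixed graph satisfies this assumption with $\eta=0$. When $\eta>0$, edges may appear and disappear.

The increments $D_i=X_i-X_{i-1}$ satisfy a recursion that does not involve $\bar{\mathcal L}$:

$$D_i=\rho P_iD_{i-1}+W_i-W_{i-1}+E_i,\qquad E_i\triangleq\rho(P_i-P_{i-1})X_{i-2}.\tag{7}$$

Call a threshold $H\ge4\sigma$ *admissible* for $\mu\in(0,1]$ if $\mathbb P(\|D_i\|_{\rm r}>H)\le\mu$ for all $i\ge-1$.

**Lemma 1 (Size of the increments).** *Under Assumptions 1 and 3, for all $i\ge0$,*

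$$\operatorname{diam}X_{i-2}\le4\sigma\beta,\qquad\|E_i\|_{\rm r}\le2\sigma\sqrt\eta,\qquad\|D_i\|_{\rm r}\le\|D_{i-1}\|_{\rm r}+4\sigma.\tag{8}$$

*(a) The threshold $H=7\sigma\beta$ is admissible for every $\mu$.*

*(b) If all self-weights are at least $\gamma\in(0,1)$ and $\eta\le\delta^2$, then the following threshold is admissible for $\mu$:*

$$H=9\sigma\sqrt{\gamma^{-1}\log(e/\delta)\log(2Nh/\mu)}.\tag{9}$$

*Proof.* Given in Appendix A.

## III. Inverse Learning from Belief Increments

### A. Problem Statement

At time $i$, the observer reports a matrix $\widehat A_i$ with columns $\widehat a_{k,i}$. As in [1], it knows $\delta$ but not the likelihoods. We divide time into blocks of $n$ rounds. The mean-square deviation of agent $k$ in block $r$ is

$$\mathrm{MSD}_{k,r}\triangleq\frac1n\sum_{i=(r-1)n+1}^{rn}\mathbb E\|\widehat a_{k,i}-a^\star_{k,i}\|^2.$$

### B. Algorithm Development

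Regression on (3) involves an unknown intercept and regressors as large as $1/\delta$. Regression on (7) is biased, because $D_{i-1}$ is correlated with $W_{i-1}$. We therefore accumulate the residuals of (7), which cancels $W_{i-1}$, and correlate their sum with $D_{i-1}$. The resulting direction is not a gradient. It still reduces the error over time, because

$$2(y_i-y_{i-1})y_i=(y_i-y_{i-1})^2+y_i^2-y_{i-1}^2$$

and the last two terms telescope. A leak of size $\sqrt\mu$ keeps the accumulated residual stable.

Fix $q\ge2$ and let $1/p+1/q=1$. Put

$$F(\phi)=\tfrac12\|\phi\|_q^2,\qquad\alpha=\frac{\mu}{4(q-1)N^{2/q}H^2}.$$

The gradient of $F$ has entries $\operatorname{sign}(\phi_\ell)|\phi_\ell|^{q-1}/\|\phi\|_q^{q-2}$, and $\nabla F(0)=0$. Let $\Pi$ be the Euclidean projection onto the probability simplex. Let $D_{k,i}$ be row $k$ of $D_i$, written as a column.

**Algorithm 1 (Incremental graph learning, for each agent $k$).** Start from the uniform vector $\bar a_{k,0}$. For $r=1,2,\dots$:

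1. With $j=(r-1)n$, reset $z_j=0\in\mathbb R^h$, $\phi_j=0\in\mathbb R^N$ and $a_{j-1}=a_j=\bar a_{k,r-1}$.

2. For $i=j+1,\dots,j+n$, compute
$$\begin{aligned}
\iota_i&=\mathbb 1\{\|D_{i-2}\|_{\rm r}\le H\},\\
z_i&=\iota_i\big[(1-\sqrt\mu)z_{i-1}+D_{k,i}-\rho D_{i-1}^{\mathsf T}a_{i-1}\big],\\
\phi_i&=\phi_{i-1}+\alpha\rho D_{i-1}z_i,\\
a_i&=\bar a_{k,r-1}+\nabla F(\phi_i),
\end{aligned}$$
and report $\widehat a_{k,i}=\Pi(a_{i-2})$.

3. Let $\bar a_{k,r}$ be the average of the $n$ reported vectors.

For all agents together, a round takes $O(N^2h)$ operations when the projections use linear-time selection. No matrix is inverted.

## IV. Theoretical Results

Choose an integer $1\le s\le N$. Let $\xi$ be an upper bound on the total weight that any column $a^\star_{k,i}$ places outside its $s$ largest entries. One can always take $\xi=1$. One can take $\xi=0$ if every agent has at most $s$ neighbors, counting itself. Define

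$$\Gamma=(q-1)\Big(\frac Ns\Big)^{2/q}\frac{H^2}{\nu},\qquad n=\Big\lceil\frac{2^{11}\Gamma s}{\mu}\Big\rceil.\tag{10}$$

Numerical constants have not been optimized.

**Theorem 1 (Steady-state and tracking performance).** *Let Assumptions 1–3 hold, let $0<\mu\le1/4$, and let $H$ be admissible for $\mu$. For every agent $k$ and block $r\ge1$,*

$$\mathrm{MSD}_{k,r}\le\frac2{4^r}+\frac{54\sigma^2}{\nu}\mu+\frac{\xi^2}{3s}+2^{22}s^{1+2/q}\Big(\frac{\Gamma\eta}{\mu}\Big)^2.\tag{11}$$

*If $\eta=0$, the same bound holds for $\mathbb E\|\bar a_{k,r}-a_k^\star\|^2$.*

*Proof.* Given in Appendix B.

To recover the setting of [1], take a fixed primitive $A_\star$, with $s=N$, $q=2$ and $H=7\sigma\beta$. The matrix $\bar A_r$ with columns $\bar a_{k,r}$ then satisfies

$$\mathbb E\|\bar A_r-A_\star\|_{\rm F}^2\le\frac{2N}{4^r}+\frac{54N\sigma^2}{(1-\delta)^2\tau}\,\mu.$$

The second term of (1) is absent. The contraction per round is $4^{-1/n}=1-\Theta(\mu)$, uniformly over $\delta\le1/2$. In [1], the guaranteed contraction is $1-\Theta(\mu\delta^2)$.

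We next ask whether any estimator can do better. Fix $h\ge1$, $b\ge2$, $0<\tau\le1/8$ and $\beta\ge4$. Let $N\ge20$, $5\le d\le N$ and $0<\delta\le1/2$. Let $\mathcal C_\eta$ consist of the models satisfying Assumptions 1–3 with these parameters, whose graphs are strongly connected with at most $d$ neighbors per agent. Define

$$\mathcal R_{\rm track}=\inf\,\sup_{\mathcal C_\eta}\,\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^T\mathbb E\|\widehat A_i-A_i^\star\|_{\rm F}^2,$$

$$\mathcal R_{\rm fix}(T)=\inf\,\sup_{\mathcal C_0}\,\frac1N\mathbb E\|\widehat A_T-A_\star\|_{\rm F}^2.$$

The infima range over all estimators based on the beliefs observed so far.

**Theorem 2 (Minimax rates).** *The following hold with constants $c,C>0$ that depend only on $h,b,\tau,\beta$.*

*(a) Let $0<\eta\le1/\beta^2$, and let $\Psi$ be as in (2). If $\min\{d,\eta^{-1/2}\}\le N^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$, then*

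$$c\,\varepsilon^{2/3}\Psi\le\mathcal R_{\rm track}\le C\Psi.$$

*Without this condition, $c\Psi/(\log N)^{2/3}\le\mathcal R_{\rm track}\le C\Psi$.*

*(b) For every $T\ge1$, we have $c\Psi_T\le\mathcal R_{\rm fix}(T)\le C\Psi_T$, where*

$$\Psi_T=\max_{1\le m\le d}\min\Big\{\frac{m\log(eN/m)}T,\frac1m\Big\}.$$

*Algorithm 1 attains the upper bound in (a) with a constant step-size. Its block averages attain the upper bound in (b) when the step-size is halved after each block.*

*Proof.* Given in Appendix C.

Thus, even without sparsity, the tracking error per agent vanishes as soon as $\eta\log N\to0$. Sparsity improves the rate when $d$ is below $(\eta\log N)^{-1/2}$.

The constant $C$ depends on the memory, which can be large on rings or on networks with weakly linked communities. Self-weights remove this dependence.

**Theorem 3 (Networks without mixing).** *In the definition of $\mathcal C_\eta$, replace the memory constraint by the requirement that all self-weights are at least $\gamma\in(0,1/4]$, and let $\eta\le\delta^2$. The lower bounds of Theorem 2 remain valid. The upper bounds in (a) and (b) remain valid after multiplication by*

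$$\gamma^{-1}\log(e/\delta)\log(N/\eta)\qquad\text{and}\qquad\gamma^{-1}\log(e/\delta)\log(NT),$$

*respectively. All constants now depend only on $h,b,\tau$.*

*Proof.* Given in Appendix C.

No sharper analysis of GSL could give this dependence on $N$. Each GSL update has rank at most $h$. Started from the uniform matrix, its estimate therefore has rank at most $1+Th$ after $T$ updates. On a symmetric ring with self-weights $3/4$, all singular values of $A_\star$ are at least $1/2$. By the Eckart–Young theorem, the squared Frobenius error of GSL is at least $(N-1-Th)/4$. GSL thus needs order $N/h$ updates to reach error $1/8$ per agent. By (9) and (11) with $s=3$ and $q=2\log(eN)$, Algorithm 1 needs $O(\log^2N\,\log(e/\delta))$ rounds.

Finally, [1] measures the agents' informativeness through an estimate of $\bar{\mathcal L}$. Its error bound is $O(1/M)+O(\mu/\delta^2)+O(1/(\delta^5M^2))$. Theorem 1 improves this as well.

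**Corollary 1 (Log-likelihood learning).** *In Theorem 1, let $\eta=\xi=0$. Let $\widehat{\mathcal L}_r$ be the average of $X_i-\rho\bar A_r^{\mathsf T}X_{i-1}$ over block $r$. Then*

$$\frac1N\mathbb E\|\widehat{\mathcal L}_r-\bar{\mathcal L}\|_{\rm F}^2\le\frac{2\sigma^2}n+32\sigma^2\beta^2s\max_k\mathrm{MSD}_{k,r}.$$

*For a fixed primitive graph, the steady-state error is $O(\mu)$, uniformly over $\delta\le1/2$.*

*Proof.* Given at the end of Appendix B.

## V. Conclusions

Belief increments allow a first-order algorithm to follow a drifting social graph with an error per agent that depends only logarithmically on the network size. The analysis needs no separation principle, and the rate is minimax optimal in the high-dimensional regime.

Some questions remain. The tracking bounds differ by up to $(\log N)^{2/3}$ when $\min\{d,\eta^{-1/2}\}$ is close to $N$. The tuning uses bounds on the model parameters, including the drift. Drift faster than Assumption 3 allows is not covered.

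## Appendix A: Proof of Lemma 1

Iterating (3) gives

$$X_i=\rho^{i-i_0}P_i\cdots P_{i_0+1}X_{i_0}+\sum_{t=0}^{i-i_0-1}\rho^tP_i\cdots P_{i-t+1}\mathcal L_{i-t}.\tag{12}$$

Row-stochastic matrices do not increase $\|\cdot\|_{\rm r}$. By (4), $\operatorname{diam}(PX)\le\operatorname{dob}(P)\operatorname{diam}X$. For $i\ge-2$, conditions (5) and (6) therefore give

$$\|X_i\|_{\rm r}\le2\sigma/\delta,\qquad\operatorname{diam}X_i\le2\sigma+2\sigma\beta\le4\sigma\beta.$$

By (4) and Assumption 3, $\|E_i\|_{\rm r}\le2\sigma\beta\eta\le2\sigma\sqrt\eta$. The last claim in (8) follows from (7), since $\eta\le1$ and $W_i-W_{i-1}=\mathcal L_i-\mathcal L_{i-1}$.

**Part (a).** We have $D_i=\rho(P_i-I)X_{i-1}-\delta X_{i-1}+\mathcal L_i$. Hence $\|D_i\|_{\rm r}\le4\sigma\beta+3\sigma\le7\sigma\beta$.

**Part (b).** Let $\|\cdot\|_\infty$ denote the largest absolute row sum. We first extend a standard estimate for lazy Markov chains [19] to drifting matrices:

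$$\|(P_i-I)P_{i-1}\cdots P_{i-t}\|_\infty\le\frac1{\sqrt{\gamma(t+1)}}+\eta t.\tag{13}$$

Write $P_{i-j}=\gamma I+(1-\gamma)Q_j$. Each $Q_j$ is stochastic, and $\|Q_j-Q_{j-1}\|_\infty\le\eta/(1-\gamma)$. For $S\subseteq\{1,\dots,t\}$, let $Q_S$ be the product of the $Q_j$, $j\in S$, in increasing order. Let $\bar Q_m$ be the average of $Q_S$ over $|S|=m$. Then

$$P_{i-1}\cdots P_{i-t}=\sum_{m=0}^t\pi_m\bar Q_m,$$

where $\pi$ is the binomial law with parameters $t$ and $1-\gamma$.

Suppose $S'=S\cup\{j\}$ with $j\notin S$. Compare $Q_0Q_S$ and $Q_{S'}$ factor by factor. The differences between corresponding indices are nonnegative and sum to $j\le t$. The products therefore differ by at most $\eta t/(1-\gamma)$ in norm. Averaging over $S$ and $j$ gives

$$\|Q_0\bar Q_m-\bar Q_{m+1}\|_\infty\le\eta t/(1-\gamma)$$

for $m<t$. This also holds for $m=t$ if we define $\bar Q_{t+1}=Q_0\bar Q_t$. The left side of (13) is consequently at most

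$$\eta t+(1-\gamma)\sum_{m=0}^{t+1}|\pi_{m-1}-\pi_m|.$$

If $\pi'$ is the binomial law with $t+1$ trials, then

$$\pi_{m-1}-\pi_m=\pi'_m\frac{m-(t+1)(1-\gamma)}{(t+1)\gamma(1-\gamma)}.$$

By Cauchy–Schwarz, the sum is at most $[(t+1)\gamma(1-\gamma)]^{-1/2}$. This proves (13).

Now split (12) into the responses to $X_{i_0}$, to $\bar{\mathcal L}$ and to the noise. By (5), the increments of the first response have row norm at most $2\sigma$ for $i\ge-1$.

The second response has row norm at most $\sigma/\delta$. Its increments $D_i'$ start from $\bar{\mathcal L}$ and satisfy $\|D_i'\|_{\rm r}\le\rho\|D_{i-1}'\|_{\rm r}+\eta\sigma/\delta$. Since $\eta\le\delta^2$, induction gives $\|D_i'\|_{\rm r}\le\sigma$.

The increment of the third response is $W_i+\sum_{t=0}^{i-i_0-2}B_tW_{i-1-t}$, where $B_t=\rho^t(\rho P_i-I)P_{i-1}\cdots P_{i-t}$. By (13),

$$\begin{aligned}
V\triangleq1+\sum_t\|B_t\|_\infty^2&\le1+3\sum_{t\ge0}\rho^t\Big(\delta^2+\frac1{\gamma(t+1)}+\eta^2t^2\Big)\\
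&\le1+3\Big(\delta+\frac{\log(e/\delta)}\gamma+\frac{2\eta^2}{\delta^3}\Big)\le\frac{13\log(e/\delta)}\gamma.
\end{aligned}$$

Apply Hoeffding's inequality over time. Each entry of this increment exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2b^2V)}$. A union bound over the $Nh$ entries shows that, with probability at least $1-\mu$,

$$\|D_i\|_{\rm r}\le3\sigma+\sigma\sqrt{2V\log(2Nh/\mu)}.$$

Since $3+\sqrt{26}<9$, this is at most (9). ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

We use the $(q-1)$-smoothness of $F$ [20, Ch. 5]:

$$\|\nabla F(\phi')-\nabla F(\phi)\|_p\le(q-1)\|\phi'-\phi\|_q,\tag{14}$$

$$F(\phi')\le F(\phi)+\langle\nabla F(\phi),\phi'-\phi\rangle+\tfrac{q-1}2\|\phi'-\phi\|_q^2.\tag{15}$$

Fix an agent and a block. Drop the index $k$, number the rounds of the block $1,\dots,n$, and write $\bar a=\bar a_{k,r-1}$. Let $\mathcal F_i$ be generated by the initial state and the observations up to round $i$. Reports are delayed by two rounds, so $\bar a$ is $\mathcal F_{-1}$-measurable. All variables below are bounded.

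Let $w_i$ and $e_i$ be row $k$ of $W_i$ and $E_i$, written as columns. Then $\mathbb E\|w_i\|^2\le\sigma^2$. Put $U_i=\rho D_{i-1}$ and $\lambda=1-\sqrt\mu\ge1/2$.

When $\iota_i=1$, (8) and $H\ge4\sigma$ give $\|U_i\|_{\rm r}\le2H$. On this event, for all $z$ and $v$,

$$\|U_iz\|_q\le2HN^{1/q}\|z\|,\qquad\|U_i^{\mathsf T}v\|\le2HN^{1/q}\|v\|_p.\tag{16}$$

Since $z_i=0$ when $\iota_i=0$, we always have

$$\|\phi_i-\phi_{i-1}\|_q\le2\alpha HN^{1/q}\|z_i\|.\tag{17}$$

**Step 1: Energy balance.** Define

$$g_i=U_i^{\mathsf T}(a_i^\star-a_{i-1}),\qquad x_i=\lambda z_i-w_i,\qquad y_i=x_{i-1}+e_i+g_i.$$

The vectors $g_i$ and $y_i$ are $\mathcal F_{i-1}$-measurable. By (7), for $1\le i\le n$,

$$z_i=\iota_i(y_i+w_i),\qquad x_i=\iota_i(\lambda y_i-\sqrt\mu\,w_i)-(1-\iota_i)w_i.$$

Set $G_i=\mathbb E\iota_i\|g_i\|^2$, $Y_i=\mathbb E\iota_i\|y_i\|^2$ and $Z_i=\mathbb E\|z_i\|^2$. The noise $w_i$ is centered and independent of $\mathcal F_{i-1}$, and $\mathbb P(\iota_i=0)\le\mu$. Therefore

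$$Z_i\le Y_i+\sigma^2,\qquad\mathbb E\|x_i\|^2\le\lambda^2Y_i+2\mu\sigma^2,\qquad\mathbb Eg_i^{\mathsf T}z_i=\mathbb E\iota_ig_i^{\mathsf T}y_i.\tag{18}$$

Also $\mathbb E\|x_0\|^2\le\sigma^2$, because $z_0=0$.

Now $2g_i^{\mathsf T}y_i=\|g_i\|^2+\|y_i\|^2-\|x_{i-1}+e_i\|^2$. By convexity, $\|x+e\|^2\le\|x\|^2/\lambda+\|e\|^2/\sqrt\mu$. Together with (8), these give

$$2\mathbb Eg_i^{\mathsf T}z_i\ge G_i+Y_i-\lambda^{-1}\mathbb E\|x_{i-1}\|^2-4\sigma^2\eta/\sqrt\mu.$$

Summing and using (18), we obtain for every $t\le n$

$$2\sum_{i=1}^t\mathbb Eg_i^{\mathsf T}z_i\ge\sum_{i=1}^t(G_i+\sqrt\mu\,Y_i)-2\sigma^2-4t\sigma^2\Big(\mu+\frac\eta{\sqrt\mu}\Big).\tag{19}$$

**Step 2: Excitation.** This step replaces the separation principle. Let $g_i'=U_i^{\mathsf T}(a_i^\star-a_{i-2})$. When $\iota_i=1$, (14), (16) and (17) imply

$$\|g_i-g_i'\|\le4(q-1)N^{2/q}H^2\alpha\|z_{i-1}\|=\mu\|z_{i-1}\|.$$

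For $i=1$, both sides vanish. Hence $G_i\ge\frac12\mathbb E\iota_i\|g_i'\|^2-\mu^2Z_{i-1}$.

The variables $\iota_i$, $a_{i-2}$ and $D_{i-1}-W_{i-1}$ are $\mathcal F_{i-2}$-measurable. By Assumption 2 and the nonexpansiveness of $\Pi$,

$$\mathbb E\big[\|g_i'\|^2\,\big|\,\mathcal F_{i-2}\big]\ge\nu\|a_i^\star-a_{i-2}\|^2\ge\nu\|a_i^\star-\widehat a_i\|^2.$$

Put $\mathcal E_i=\mathbb E\|a_i^\star-\widehat a_i\|^2$. Squared distances in the simplex are at most $2$, so the event $\iota_i=0$ contributes at most $2\mu$ to $\mathcal E_i$. Using $\nu\le\sigma^2$, we conclude that

$$G_i\ge\tfrac\nu2\mathcal E_i-\sigma^2\mu-\mu^2Z_{i-1}.\tag{20}$$

**Step 3: Error within a block.** Let $u_i=a_i^\star-\bar a$. Since $\nabla F(\phi_{i-1})=u_i-(a_i^\star-a_{i-1})$, (15) and (17) give

$$F(\phi_i)\le F(\phi_{i-1})+\langle u_i,\phi_i-\phi_{i-1}\rangle-\alpha g_i^{\mathsf T}z_i+\tfrac{\alpha\mu}2\|z_i\|^2.\tag{21}$$

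Define

$$\Phi=\max_{t\le n}\big(\mathbb E\|\phi_t\|_q^2\big)^{1/2},\qquad R=\big(\mathbb E\|u_0\|_p^2\big)^{1/2}+2n\eta.$$

We have $\|u_{i+1}-u_i\|_p\le\eta$. Summation by parts, followed by the Hölder and Cauchy–Schwarz inequalities, gives

$$\mathbb E\sum_{i=1}^t\langle u_i,\phi_i-\phi_{i-1}\rangle=\mathbb E\langle u_t,\phi_t\rangle-\sum_{i=1}^{t-1}\mathbb E\langle u_{i+1}-u_i,\phi_i\rangle\le R\Phi.$$

Sum (21), take expectations, multiply by two, and insert (19) and (20). The terms containing $Z_i$ contribute at most $2\alpha\mu\sum_{i\le t}(Y_i+\sigma^2)$. Since $2\mu\le\sqrt\mu$, their $Y_i$ part is absorbed by the corresponding term in (19). Thus

$$\mathbb E\|\phi_t\|_q^2+\frac{\alpha\nu}2\sum_{i=1}^t\mathcal E_i\le2R\Phi+\alpha Q,\qquad Q\triangleq\sigma^2\Big(2+7n\mu+\frac{4n\eta}{\sqrt\mu}\Big).\tag{22}$$

Maximizing over $t$ and using $2R\Phi\le2R^2+\Phi^2/2$ yields $\Phi^2\le4R^2+2\alpha Q$. The right side of (22) is therefore at most $4R^2+2\alpha Q$.

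Take $t=n$. We have $1/(\alpha\nu)=4\Gamma s^{2/q}/\mu$, $n\ge2/\mu$ and $2\eta/\sqrt\mu\le\mu+\eta^2/\mu^2$. It follows that

$$\mathrm{MSD}_r\le\frac{32\Gamma s^{2/q}R^2}{\mu n}+\frac{\sigma^2}\nu\Big(40\mu+\frac{8\eta^2}{\mu^2}\Big).\tag{23}$$

**Step 4: Contraction across blocks.** Let $v=a_i^\star-a$, where $a$ is any probability vector. Then $\|v\|_1$ is twice the sum of the positive entries of $v$. Separating the $s$ largest entries of $a_i^\star$ from the rest gives

$$\|v\|_1\le2\sqrt s\,\|v\|+2\xi.\tag{24}$$

By interpolation of norms,

$$\|v\|_p^2\le\|v\|_1^{2-4/q}\|v\|^{4/q}\le8s^{1-2/q}\big(\|v\|^2+\xi^2/s\big).\tag{25}$$

For $r\ge2$, the vector $\bar a$ averages the reports of the previous block. Every true column in that block is within $n\eta$ of $a_0^\star$ in $\ell_p$. Convexity and (25) imply

$$R\le\big[8s^{1-2/q}(\mathrm{MSD}_{r-1}+\xi^2/s)\big]^{1/2}+3n\eta.$$

This also holds for $r=1$ if we set $\mathrm{MSD}_0=2$. Hence $R^2\le16s^{1-2/q}(\mathrm{MSD}_{r-1}+\xi^2/s)+18n^2\eta^2$.

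Substitute this into (23). Since $2^{11}\Gamma s/\mu\le n\le2^{12}\Gamma s/\mu$ and $1\le\sigma^2/\nu\le\Gamma$,

$$\mathrm{MSD}_r\le\frac{\mathrm{MSD}_{r-1}}4+\frac{\xi^2}{4s}+\frac{40\sigma^2}\nu\mu+3\cdot2^{20}s^{1+2/q}\Big(\frac{\Gamma\eta}\mu\Big)^2.\tag{26}$$

Iterating proves (11). When $\eta=0$, the claim about $\bar a_{k,r}$ follows by convexity. In that case, the derivation of (26) also allows $\mu$ and $n$ to change between blocks, provided each pair satisfies (10) and $H$ remains admissible. ∎

**Proof of Corollary 1.** Row $k$ of $\widehat{\mathcal L}_r-\bar{\mathcal L}$ is the block average of $w_i+\rho X_{i-1}^{\mathsf T}(a_k^\star-\bar a_{k,r})$. The average of the $w_i$ has mean square at most $\sigma^2/n$. By (4), (8) and (24), the other term has norm at most $4\sigma\beta\sqrt s\,\|a_k^\star-\bar a_{k,r}\|$. The result follows from $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. ∎

## Appendix C: Proof of Theorems 2 and 3

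### A. Upper Bounds

For Theorem 2, take $H=7\sigma\beta$.

*Tracking.* Let $x=\eta\log N$. If $x\ge1$, the trivial bound $2$ suffices. Otherwise choose

$$q=2\log(eN),\qquad s=\min\{d,\lfloor x^{-1/2}\rfloor\},\qquad\mu=\tfrac14s^{1/3}x^{2/3}.$$

Then $\mu\le\Psi/4\le1/4$, $s^{2/q}\le e$ and $\Gamma\le C\log N$. The second and fourth terms of (11) are at most $Cs^{1/3}x^{2/3}\le C\Psi$. If $s=d$, take $\xi=0$. Otherwise $\Psi=\sqrt x$ and $\xi^2/s\le2\Psi$. Averaging over agents and blocks proves the bound.

*Fixed graph.* Given $s$, choose $q=2\log(eN/s)$, so that $\Gamma\le C\log(eN/s)$. Use $\mu_r=2^{-r-1}$ in block $r$, with length given by (10). Induction in (26) gives

$$\mathrm{MSD}_r\le80(\sigma^2/\nu)\mu_r+\xi^2/(3s),\qquad r\ge0.$$

If exactly $r$ blocks are complete at time $T$, then $T\le2^{14}\Gamma s/\mu_r$. The risk of $\bar A_r$ is thus at most $C\kappa(s)+\xi^2/s$, where $\kappa(s)=s\log(eN/s)/T$.

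If $\kappa(d)\le1/d$, take $s=d$ and $\xi=0$. Otherwise let $m\le d$ be the least integer with $\kappa(m)>1/m$, so that $\Psi_T\ge1/m$. For $m=1$, the trivial bound suffices. For $m>1$, the choice $s=m-1$ gives risk at most $2(C+1)/m$.

*Theorem 3.* Assumption 3 holds with $\beta=1/\delta$. Use the threshold (9), evaluated at $\eta/4$ for tracking and at $1/T$ for a fixed graph. The bounds on $\Gamma$ above are multiplied by the relevant factor $\Upsilon\ge1$ displayed in the theorem.

For tracking, repeat the argument with $x=\Upsilon\eta\log N$. The step-size is at least $\eta/4$, so the threshold is admissible, and the bound grows by at most a factor $\Upsilon$. For a fixed graph, every completed block has $\mu_r\ge1/T$, so the same argument applies.

### B. A Family of Networks

The lower bounds use one family of models that belongs to the classes of both theorems. Let $i_0=-2$ and $X_{-2}=0$.

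*Signals.* Put $x_0=\log\int_{-1}^1e^{-x}\cos^2(\pi x/2)\,dx\in(0,1)$. Signals are independent across agents. Under the true hypothesis $\theta_0$, each has density

$$f(\zeta)=\cos^2\big(\pi(\zeta-x_0)/2\big)\,\mathbb 1\{|\zeta-x_0|<1\}.$$

Under every other hypothesis the density is $e^{-\zeta}f(\zeta)$, which integrates to one. Each entry of row $k$ of $\mathcal L_i$ then equals $\zeta_{k,i}$. This variable is bounded by $2$ and has variance $1/3-2/\pi^2>1/8$, so Assumptions 1 and 2 hold. All columns of $X_i$ coincide, and we regard $X_i$ as a vector.

*Graph.* Fix $1\le m\le d$ and let $m'=\lceil m/20\rceil$. Then $m'\le d-4$ and $m'\le N/10$. Designate one hub and $N'=\lfloor(N-1)/2\rfloor$ sources. The remaining agents are listeners. There are at least $\max\{N',N/3\}$ of them.

Choose $m'$ disjoint groups of $K=\lfloor N'/m'\rfloor$ sources. Since $K\ge\max\{4,N/(5m)\}$,

$$\log K\ge\tfrac13\log(eN/m).\tag{27}$$

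Given a known profile $0\le v_i\le1/(4m')$, assign the weights as follows.

- The hub gives $1/2$ to itself and $1/2$ to the last listener.
- Each source gives $1/2$ to itself and $1/2$ to the hub.
- Listener $j$ gives $1/4$ to itself, $1/8$ to source $\min\{j,N'\}$, and $1/8$ to listener $j-1$ (to the hub if $j=1$). It adds weight $v_i$ to one *hidden* source in each group, and gives the remaining $1/2-m'v_i$ to the hub.

The graph is strongly connected, has at most $d$ neighbors per agent, and has self-weights at least $1/4$. Every agent gives the hub at least $1/4$, so $\operatorname{dob}(P_i)\le3/4$. Since $\operatorname{dob}$ is submultiplicative, the memory is at most $4$.

Divide time into segments. Draw the hidden sources uniformly and independently for every listener, group and segment.

### C. Information in One Segment

Let $J$ be a segment and $v=\max_{i\in J}v_i>0$. We claim that, for every estimator,

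$$|J|v^2\le2^{-14}\log K\quad\Longrightarrow\quad\frac1N\mathbb E\|\widehat A_i-A_i^\star\|_{\rm F}^2\ge\frac{m'v_i^2}{24}\quad(i\in J).\tag{28}$$

Here the expectation includes the draw of the hidden sources.

Fix a listener $k$ and a group, and let $\omega$ be the corresponding hidden source during $J$. Reveal to the estimator all other hidden sources, and all signals except $\zeta_{k,i}$ for $i\in J$. Call this information $\mathcal S$. It is independent of $\omega$.

For any two sources $\ell$ and $\ell'$,

$$X_{\ell,i}-X_{\ell',i}=\tfrac\rho2(X_{\ell,i-1}-X_{\ell',i-1})+\zeta_{\ell,i}-\zeta_{\ell',i}.$$

These differences are therefore determined by $\mathcal S$ and bounded by $4$. Fix a source $\ell_0$ and put

$$\widetilde\zeta_i=\zeta_{k,i}+\rho v_i(X_{\omega,i-1}-X_{\ell_0,i-1}),\qquad i\in J.$$

Then $X_{k,i}-\widetilde\zeta_i$ is a linear function of $X_{i-1}$ whose coefficients do not involve $\omega$. By induction, the whole belief trajectory is a function of $\mathcal S$ and $(\widetilde\zeta_i)_{i\in J}$. Given $\mathcal S$ and $\omega$, the $\widetilde\zeta_i$ are independent. Each has a density $f_t=f(\cdot-t)$ with $|t|\le\Delta\triangleq4v\le1$.

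These densities have different supports, so we compare them with $g=f+\Delta^2$ on $[x_0-2,x_0+2]$. Since $\sqrt f$ is $2$-Lipschitz,

$$|f_t-g|\le4\Delta\sqrt f+5\Delta^2\le\Delta\sqrt{41g}$$

on this interval. Using $\log x\le x-1$ twice,

$$D_{\rm KL}\Big(f_t\,\Big\|\,\frac g{1+4\Delta^2}\Big)\le4\Delta^2+\int\frac{f_t(f_t-g)}g=\int\frac{(f_t-g)^2}g\le164\Delta^2.$$

Mutual information is at most the average divergence to any fixed reference law. Hence

$$I\big(\omega;(\widetilde\zeta_i)_{i\in J}\,\big|\,\mathcal S\big)\le2624|J|v^2\le\tfrac14\log K.$$

By Fano's inequality, every decoder of $\omega$ errs with probability at least $1-\frac14-\frac{\log2}{\log K}\ge\frac14$.

Restricted to the chosen group, the $K$ candidate columns at time $i$ are at mutual distance $\sqrt2\,v_i$. Nearest-candidate decoding can err only if the squared estimation error on that group is at least $v_i^2/2$. Its expectation is therefore at least $v_i^2/8$. Summing over groups and listeners proves (28).

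### D. Lower Bounds

*Fixed graph.* Keep the hidden sources fixed, and use $J=\{-1,\dots,T\}$ with the constant profile

$$v=\min\Big\{2^{-7}\sqrt{\frac{\log K}{T+2}},\ \frac1{4m'}\Big\}.$$

By (27) and (28), $\mathcal R_{\rm fix}(T)\ge c\min\{m\log(eN/m)/T,1/m\}$. Maximizing over $m$ proves the claim.

*Tracking.* Set

$$\varsigma=\frac{2^{-8}\eta}{m'},\qquad v_*=\min\Big\{(2^{-15}\varsigma\log K)^{1/3},\ \frac1{4m'}\Big\},\qquad l=\lfloor v_*/\varsigma\rfloor.$$

Since $\eta\le1$, we have $v_*\ge\varsigma$ and $l\ge1$. Put $v_i=0$ for $i\le0$, and divide the positive times into segments of length $2l$. At position $j=1,\dots,2l$ of each segment, use the weight $\varsigma\min\{j,2l-j\}$.

The hidden weights vanish at the end of each segment. Every column therefore moves by at most $2m'\varsigma\le\eta$ per round, including when the hidden sources change.

The peak $v=l\varsigma$ lies in $[v_*/2,v_*]$, and $|J|v^2=2v^3/\varsigma\le2^{-14}\log K$. The average of $v_i$ over a segment is $v/2$, so the average of $v_i^2$ is at least $v^2/4$. By (28), the average error per agent on each segment is at least $m'v^2/96$.

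We may project the estimated columns onto the simplex, which makes the errors bounded without increasing them. The reverse Fatou lemma then transfers the bound to the supremum over deterministic sequences of hidden sources. With (27), we obtain

$$\mathcal R_{\rm track}\ge c\min\big\{m^{1/3}(\eta\log(eN/m))^{2/3},\ 1/m\big\}.\tag{29}$$

Finally, let $x=\eta\log N$ and $m=\max\{1,\min\{d,\lfloor x^{-1/2}\rfloor\}\}$. Then

$$m^{1/3}x^{2/3}\ge\Psi/2,\qquad1/m\ge\Psi,\qquad m\le\min\{d,\eta^{-1/2}\}.$$

We always have $\log(eN/m)\ge1$. If $\min\{d,\eta^{-1/2}\}\le N^{1-\varepsilon}$, we also have $\log(eN/m)\ge\varepsilon\log N$. Substituting into (29) gives both tracking lower bounds. ∎
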